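# Beating 1 − 1/e Under Full-bandit Feedback: The Critical Horizon for Saturating Submodular Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners for submodular bandits are usually compared with a \(1-1/e\) fraction of the optimum. We ask how many rounds of full-bandit feedback are needed to do better, when computation is free. The expected reward is an average over an unknown population of users, each of whom is saturated by \(\ell\) relevant arms. The case \(\ell=1\) gives coverage functions, and \(\ell=n\) gives all monotone submodular functions on \(n\) arms.

For every \(\ell\ge2\), cardinality constraint \(k\) and \(n\ge k^3\), we determine the required horizon up to a constant factor in the exponent. The ratio \(\alpha=1-1/e+\eta\) takes \(n^{\Theta(D)}\) rounds, where
\[
D=\min\Big\{\eta k,\ \sqrt{\eta k\big(\ell+\log\tfrac1{1-\alpha}\big)}\Big\}.
\]
Thus \(1-1/e\) is a statistical barrier already for \(\ell=2\). The barrier falls after \(n^{\Theta(\sqrt k)}\) rounds, whereas general submodular rewards need \(n^{\Theta(k)}\). Between these horizons, the minimax regret against the true optimum at \(T=n^\tau\) is \(T\exp(-\Theta(\tau^2/k))\). An explore-then-commit algorithm attains the upper bounds, which also hold for coverage and influence functions. We do not prove a matching lower bound for \(\ell=1\).

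## 1 INTRODUCTION

In a combinatorial multi-armed bandit with full-bandit feedback, a learner repeatedly plays at most \(k\) of \(n\) base arms and sees one noisy reward for the whole set. Nie et al. [2022] studied this problem for rewards that are monotone and submodular in expectation. Their Explore-Then-Commit Greedy (ETCG) algorithm competes with \(1-1/e\) times the optimum.

They adopt this factor because better approximation is NP-hard. That reason concerns computation, whereas regret measures the cost of missing information. A decision maker may be able to solve its offline instances well, while each round costs it a campaign or a customer. Nie et al. themselves use a stronger benchmark in their experiments. It is therefore important to know whether the feedback alone forces the loss of \(1/e\).

For arbitrary submodular functions it does, until the horizon is exponential in \(k\) [Nemhauser and Wolsey, 1978]. The applications that motivate full-bandit feedback have more structure. Their rewards average over many users or tasks, and a few relevant arms satisfy each of these. We determine how much this structure helps.

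### 1.1 MOTIVATING EXAMPLES

**Influence Maximization** In the independent cascade and linear threshold models, a node becomes active exactly when the seeds meet a random set of its ancestors [Kempe et al., 2003]. One relevant arm saturates the node. So \(\ell=1\) on every network.

**Recommender Systems** Suppose a random visitor finds item \(a\) appealing to degree \(w_a\), and clicks on a bundle \(S\) with probability \(\min\{1,\sum_{a\in S}w_a\}\). If each nonzero appeal is at least \(1/\ell\), then \(\ell\) relevant items saturate the visitor.

**Crowdsourcing and Crowdsensing** A task may need several labels, and a location may need several readings. When a task can be completed by one expert or by two novices, we have \(\ell=2\). Our lower bound applies to this simple model.

### 1.2 OUR CONTRIBUTION

- We propose Explore-then-Commit with Extrapolation (ETCX). It infers the values of large blocks of arms from plays of small ones. It attains the ratio \(\alpha\) at horizon \(n^{O(D)}\), for every \(\ell\ge1\) and any population size.
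- We prove that for \(\ell\ge2\), every learner has linear \(\alpha\)-regret up to horizon \(n^{\Omega(D)}\). The hard users all have the capped additive form above.
- We show that the barrier survives when all but a vanishing fraction of the users are coverage users.
- We determine the minimax regret against the true optimum for \(\ell\ge2\), up to a constant in the exponent, at horizons between \(n^{C\sqrt{k\ell}}\) and \(n^{k/32}\).

| Rewards | Ratio \(1-1/e+\eta\), with \(\eta\le 1/4\) | Ratio \(1-\epsilon\), with \(e^{-k}\le\epsilon\le 1/4\) | Bounds |
|---|---|---|---|
| \(\ell=1\) | \(\sqrt{\eta k}\) | \(\sqrt{k\log(1/\epsilon)}\) | upper |
| \(\ell=2\) | \(\sqrt{\eta k}\) | \(\sqrt{k\log(1/\epsilon)}\) | upper and lower |
| \(2\le\ell\le k\) | \(\min\{\eta k,\sqrt{\eta k\ell}\}\) | \(\sqrt{k(\ell+\log(1/\epsilon))}\) | upper and lower |
| All submodular [Nemhauser and Wolsey, 1978] | \(\eta k\) | \(k\) | upper and lower |

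Table 1: The order of \(\log_nT\) at which a ratio becomes attainable, for \(n\ge k^3\) and \(\eta k\) at least a large constant.

### 1.3 RELATED WORK

**Full-bandit submodular maximization** The \((1-1/e)\)-regret of ETCG has order \(T^{2/3}\), up to logarithms. Fourati et al. [2024] improved its dependence on \(k\). Pasteris et al. [2024] obtained \(\sqrt T\) regret for sum-max rewards, and Nikolaou and Terzi [2026] did so for monotone submodular rewards. Quinn and Aggarwal [2026] give a bound independent of \(T\). All these bounds are at the ratio \(1-1/e\). Tajdini et al. [2024] prove lower bounds against a robust greedy benchmark, over all monotone submodular functions.

**Oracle complexity** Nemhauser and Wolsey [1978] obtained the last row of Table 1 for exact value queries. On the hidden optimal set, their hard function follows a fixed curve and then becomes linear. On that set, ours is a mixture of such functions with a random break point. The new step is to choose the law of the break point so that the mixture is generated by users who saturate quickly.

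**Structured rewards** Sums of capped additive functions have been studied offline as multi-coverage [Barman et al., 2020] and online with full information [Si Salem et al., 2024]. There the summands are visible to the algorithm. Beating \(1-1/e\) by a constant is NP-hard even for explicit coverage functions [Feige, 1998]. That result gives no lower bound on the number of observations.

**Approximate inclusion–exclusion** Linial and Nisan [1990] and Kahn et al. [1996] showed that intersections of about \(\sqrt k\) events approximately determine the probability of a union of \(k\) events. Our upper bound for \(\ell=1\) at ratios near one is an application of their idea. Sherstov [2009] extended it to symmetric predicates, given the intersection probabilities. For \(\ell\ge2\), our learner does not observe those probabilities and must extrapolate from rewards alone.

The lower bounds in that literature give two systems of \(k\) events that agree on small subfamilies. A bandit lower bound must also conceal which \(k\) of the \(n\) arms carry the system. Our polynomials follow the Chebyshev constructions used for approximate degree [Kahn et al., 1996; Sherstov, 2020]. Gauss quadrature was used for moment matching in other lower bounds by Diakonikolas et al. [2017].

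## 2 PROBLEM STATEMENT

Let \(\Omega\) be a set of \(n\) base arms. A *user* is a monotone submodular function \(g:2^\Omega\to[0,1]\) with \(g(\emptyset)=0\). The user is *\(\ell\)-saturating* if there is a set \(U\subseteq\Omega\) of relevant arms such that
\[
g(S)=g(S\cap U)\ \text{ for all }S,\qquad g(S)=g(U)\ \text{ whenever }|S\cap U|\ge\ell .
\]
Let \(\mathcal F_\ell\) be the set of convex combinations of \(\ell\)-saturating users. Then \(\mathcal F_1\) consists of the weighted coverage functions of total weight at most one, and \(\mathcal F_n\) contains every user. Our main examples are the *capped additive* users
\[
g(S)=\min\Big\{1,\sum_{a\in S}w_a\Big\},\qquad w_a\in\{0\}\cup[1/\ell,1]. \tag{1}
\]

The learner knows \(n,k,\ell\) and the horizon \(T\). At time \(t\) it plays a set \(S_t\) with \(|S_t|\le k\). It observes a reward in \([0,1]\), drawn independently from a distribution that depends only on \(S_t\) and has mean \(f(S_t)\). The function \(f\in\mathcal F_\ell\) is unknown.

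Let \(S^*\) be an optimal set of size \(k\). The expected \(\alpha\)-regret is
\[
\mathbb E[R_{\alpha,T}]=\alpha Tf(S^*)-\mathbb E\sum_{t=1}^Tf(S_t).
\]
For \(1-1/e<\alpha<1\), we write
\[
\eta=\alpha-\Big(1-\frac1e\Big),\qquad \lambda=\log\frac1{1-\alpha},\qquad D=\min\big\{\eta k,\sqrt{\eta k(\ell+\lambda)}\big\}. \tag{2}
\]
Logarithms are natural. The letters \(c,C\) denote positive absolute constants whose values may change between statements. We put \(f_S(A)=f(S\cup A)-f(S)\) and \(\rho=1-1/k\).

**Remark 2.1.** We count rounds and place no limit on computation. Our upper and lower bounds also apply when the learner sees \(f(S_t)\) exactly. They therefore determine, to the same precision, the offline complexity of maximizing over \(\mathcal F_\ell\) with value queries to feasible sets.

## 3 ETCX ALGORITHM

ETCX has a block size \(b\le k\) and an integer accuracy parameter \(L\ge\ell\). Put
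\[
d=\min\{b,\lfloor42\sqrt{bL}\rfloor\}.
\]
Appendix A.1 constructs coefficients \(c_0,\dots,c_d\) that depend only on \(b\) and \(L\). For a set function \(h\) and a block \(B\) of \(b\) arms, define the extrapolation
\[
\mathsf Xh(B)=\sum_{A\subseteq B,\ |A|\le d}c_{|A|}\,h(A). \tag{3}
\]

In each phase, ETCX explores all additions of at most \(d\) arms to its current set and extrapolates the gain of every block. If some block is nearly as valuable per arm as the best single arm, it adds that block. Otherwise it adds the best single arm. Greedy selection by blocks goes back to Nemhauser et al. [1978]. Our test between the two moves allows a coarse extrapolation to suffice even when the target margin \(\eta\) is tiny.

**Algorithm 1** Explore-then-Commit with Extrapolation (ETCX)

**Input:** \(\Omega,T,k,b,L\).

1. Set \(S\leftarrow\emptyset\) and \(m\leftarrow\lceil T^{2/3}\rceil\).
2. While \(|S|\le k-b\):
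   - Play \(S\cup A\) exactly \(m\) times for every \(A\subseteq\Omega\setminus S\) with \(|A|\le d\). With \(\bar f\) the empirical means, set \(\hat f_S(A)=\bar f(S\cup A)-\bar f(S)\).
   - Let \(\hat a\notin S\) maximize \(\hat f_S(\{a\})\), with value \(\hat\mu\). Let \(\hat B\subseteq\Omega\setminus S\) be a block that maximizes \(\mathsf X\hat f_S(B)\).
   - If \(b=k\) or \(\mathsf X\hat f_S(\hat B)\ge(1-\frac b{8k})\,b\hat\mu\), add \(\hat B\) to \(S\). Otherwise add \(\hat a\).
3. While \(|S|<k\), play each \(S\cup\{a\}\) with \(a\notin S\) exactly \(m\) times, and add the empirically best arm.
4. Play \(S\) for the remaining time.

The algorithm stops whenever the horizon is reached. Every set it plays is feasible. It stores at most \((n+1)^d\) empirical means, and exhaustive search for \(\hat B\) takes time \(n^{O(b)}\).

## 4 REGRET ANALYSIS

**Theorem 4.1.** Let \(\ell\ge1\), \(k\le n\), \(\alpha<1\) and \(\eta k\ge1\). There are parameters \(b,L\) such that, for every \(f\in\mathcal F_\ell\) and every \(T\), ETCX satisfies
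\[
\mathbb E[R_{\alpha,T}]\le n^{CD}\,T^{2/3}\log(2T)^{1/2}.
\]

**Theorem 4.2.** Let \(\ell\ge2\), \(n\ge k^3\), \(\alpha<1\) and \(\eta k\ge5000\). For every \(T\le n^{cD}\) and every learner, there is a mixture \(f\) of users of the form (1), with Bernoulli rewards, on which
\[
\mathbb E[R_{\alpha,T}]\ge\min\{\eta/2,\ 1-\alpha\}\,T .
\]

Appendix A contains the proofs. We describe their main steps here.

For the upper bound, one extrapolation must work for all \(\ell\)-saturating users at once. Its error must also be small on blocks where the reward is nearly additive.

**Lemma 4.3.** The coefficients in (3) can be chosen so that \(|c_y|\le2^y\) and, for every \(f\in\mathcal F_\ell\), every set \(S\) and every block \(B\) disjoint from \(S\),
\[
|\mathsf Xf_S(B)-f_S(B)|\le4^{-L}\min\Big\{f_S(B),\ \sum_{a\in B}f_S(\{a\})-f_S(B)\Big\}.
\]

With \(b=k\), the first term of the minimum gives a ratio close to one. For smaller blocks, the second term makes the test in Algorithm 1 reliable. If the test succeeds, the chosen block avoids the diminishing returns that \(b\) greedy steps could suffer. If it fails, the best single arm gains more than the usual greedy analysis guarantees. Both moves improve the rate of progress by a factor \(1+\Omega(b/k)\).

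**Lower bounds:** We hide a set \(O\) of \(k\) arms in the symmetric coverage function \(f_0(S)=1-\rho^{|S|}\). The planted function agrees exactly with \(f_0\) unless many arms of \(O\) are played together.

**Lemma 4.4.** Let \(k\ge2\) and \(r\ge j\ge1\) be integers. There is a function \(\phi:\{0,\dots,k\}\to[0,1]\) such that, for every set \(O\) of size \(k\),
\[
f_O(S)=1-\rho^{|S\setminus O|}\,\phi(|S\cap O|)
\]
is a mixture of users of the form (1) with \(\ell=j+1\). Moreover:

(a) \(\phi(y)\le\rho^y\) for all \(y\), with equality for \(y\le2r\).

(b) Both \(\phi(k)\) and the total weight of the users that are not 1-saturating are at most \(128r^2/(jk)\).

(c) If \(j=1\) and \(k\ge8r\), then \(\rho^k-\phi(k)\ge\frac1{90}\exp(-18r^2/k)\).

The proof starts from the identity
\[
\binom yj\int_0^1jp^{j-1}(1-p)^{y-j}\,dp=1\qquad(y\ge j). \tag{4}
\]
Consider a user who finds each arm relevant with probability \(p\) and needs \(j+1\) relevant arms. As a function of the number \(y\) of arms played, that user's second difference is proportional to \(\binom yj(1-p)^{y-j}\). By (4), a continuum of such users can reproduce the second differences of \(f_0\).

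We replace the continuum by its \(r\)-point Gauss quadrature. This changes nothing for \(y\le2r\). However, all quadrature nodes are \(\Omega(j^2/r^2)\), so these users are typically saturated after \(O(r^2/j)\) arms. From then on the reward grows almost linearly on \(O\), and it ends close to one when \(r^2\ll jk\).

The same lemmas have two further consequences.

**Corollary 4.5.** Let \(\ell\ge2\), \(n\ge k^3\) and \(T=n^\tau\), with \(C\sqrt{k\ell}\le\tau\le k/32\). The minimax value of \(\mathbb E[R_{1,T}]\) over \(\mathcal F_\ell\) is
\[
T\exp\big(-\Theta(\tau^2/k)\big).
\]

**Corollary 4.6.** Let \(k\) be sufficiently large, \(n\ge k^3\) and \(\eta=k^{-1/2}\). For \(T\le n^{ck^{1/4}}\), every learner has \(\alpha\)-regret at least \(\eta T/2\) on some \(f\in\mathcal F_2\) in which coverage users have total weight at least \(1-\eta\).

Hence a method that beats \(1-1/e\) by a constant on coverage functions in polynomially many rounds cannot tolerate even a vanishing fraction of users who need two arms.

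The lower bound for pure coverage remains open here, and it would need a different construction. If a coverage function agrees with \(f_0\) on all sets of size at most \(t\), the Bonferroni inequalities place it within \(1/t!\) of \(f_0\) on every feasible set.

## A PROOFS

We prove the upper bound in A.1 and A.2, the lower bound in A.3 and A.4, and the corollaries in A.5. The classical facts we use are stated in Appendix B.

### A.1 PRELIMINARY

**Lemma A.1.** Suppose \(42\sqrt{bL}<b\), and put \(M=100L\). There is a polynomial \(P\) of degree at most \(42\sqrt{bL}\) with \(P(0)=1\), with \(P(1)=\dots=P(M)=0\), and with
\[
|P(z)|\le\min\{1,(L/z)^{2L}\}\qquad(0<z\le b).
\]

*Proof.* Note that \(M<b\). Let \(\mathsf T_s\) be the Chebyshev polynomial defined by \(\mathsf T_s(\cos\theta)=\cos s\theta\). For \(1\le i\le M\), put
\[
s_i=\lceil\sqrt{b/i}\,\rceil,\qquad \gamma_i=\frac{1-\cos(\pi/(2s_i))}{i}\le\frac{\pi^2}{8s_i^2i}\le\frac2b .
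\]
The polynomial \(\mathsf T_{s_i}(1-\gamma_iz)\) equals one at zero, vanishes at \(i\), and has absolute value at most one on \([0,b]\).

Next put \(s=\lceil\sqrt{b/L}\,\rceil\) and
\[
K(z)=\frac{b\,(1-\mathsf T_s(1-2z/b))}{2s^2z}.
\]
This is a polynomial of degree \(s-1\). At \(z=b\sin^2\theta\) it equals \(\sin^2(s\theta)/(s^2\sin^2\theta)\). Hence \(K(0)=1\), and \(0\le K(z)\le\min\{1,L/z\}\) on \((0,b]\).

Take \(P(z)=K(z)^{2L}\prod_{i\le M}\mathsf T_{s_i}(1-\gamma_iz)\). Its degree is at most
\[
2\sqrt{bL}+\sum_{i\le M}2\sqrt{b/i}\le2\sqrt{bL}+4\sqrt{bM}=42\sqrt{bL}.\qquad\square
\]

*Proof of Lemma 4.3.* If \(d=b\), take \(c_b=1\) and all other coefficients zero. The extrapolation is then exact.

Otherwise, take \(P\) from Lemma A.1 and define the coefficients by
\[
P(z)=\sum_{y=0}^dc_y\binom{b-z}{y}.
\]
Each \(c_y\) is the \(y\)-th forward difference of \(x\mapsto P(b-x)\) at zero, so \(|c_y|\le2^y\). For \(W\subseteq B\), let \(\chi_W(A)=\mathbf 1[A\cap W=\emptyset]\). Counting subsets of \(B\setminus W\) gives
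\[
\mathsf X\chi_W(B)=P(|W|). \tag{5}
\]
In particular, \(\mathsf X\chi_W(B)=\chi_W(B)\) when \(|W|\le M\). This includes the constant function \(\chi_\emptyset\).

The marginal function of an \(\ell\)-saturating user at \(S\) is an \(\ell\)-saturating user on \(\Omega\setminus S\). Both terms in the claimed minimum are linear in \(f\). It therefore suffices to treat \(S=\emptyset\) and a single user \(g\). Let \(V\) be the set of its relevant arms in \(B\), and put \(Z=|V|\).

If \(Z\le M\), then on subsets of \(B\) the function \(g\) is a linear combination of the \(\chi_W\) with \(W\subseteq V\). The error is zero.

Suppose \(Z>M\), and put \(h=g(B)-g\). By saturation, for \(A\subseteq B\),
\[
h(A)=\sum_{J\subseteq V,\ |J|<\ell}h(J)\,\mathbf 1[A\cap V=J]
=\sum_{J\subseteq V,\ |J|<\ell}h(J)\sum_{I\subseteq J}(-1)^{|I|}\chi_{(V\setminus J)\cup I}(A).
\]
There are at most \((eZ/L)^L2^L\) terms. Each coefficient has absolute value at most \(g(B)\), and each set \((V\setminus J)\cup I\) has size at least \(Z/2\). By (5),
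\[
|\mathsf Xg(B)-g(B)|=|\mathsf Xh(B)|\le g(B)\Big(\frac{2eZ}L\Big)^L\Big(\frac{2L}Z\Big)^{2L}=g(B)\Big(\frac{8eL}Z\Big)^L\le4^{-L}g(B).
\]
Finally, \(V\) contains two disjoint sets of size \(\ell\), each of value \(g(B)\). Subadditivity gives \(g(B)\le\sum_{a\in B}g(\{a\})-g(B)\). This proves both bounds. \(\square\)

### A.2 THEOREM 4.1 PROOF

We choose the parameters as follows.

- If \(\eta\le1/240\), take \(b=\lceil60\eta k\rceil\) and \(L=\ell\). Here \(k\ge240\), so \(b\le k/2\).
- If \(\eta>1/240\), take \(b=k\) and \(L=\max\{\ell,\lceil\log_4(2/(1-\alpha))\rceil\}\).

In both cases \(d\le CD\). The algorithm forms at most \(N=k(n+1)^d\) empirical means. Put
\[
\mathrm{rad}=\sqrt{\frac{\log(2NT)}{2m}},\qquad \zeta=2(3b)^d\,\mathrm{rad}.
\]
If \(Nm\ge T\), the regret is at most \(Nm\), which proves the claim. Assume otherwise, so that exploration finishes.

Let the clean event \(\mathcal E\) be that every empirical mean is within \(\mathrm{rad}\) of its expectation. Apply Hoeffding's inequality conditionally on the history before each estimate. A union bound gives \(\mathbb P(\mathcal E)\ge1-1/T\).

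**Case 1: the clean event happens.** Since \(\sum_{y\le d}2^y\binom by\le(3b)^d\), we have
\[
|\mathsf X\hat f_S(B)-\mathsf Xf_S(B)|\le\zeta,\qquad |\hat f_S(\{a\})-f_S(\{a\})|\le\zeta/b. \tag{6}
\]
We show that the committed set \(\hat S\) satisfies
\[
f(\hat S)\ge\alpha f(S^*)-5k\zeta. \tag{7}
\]

If \(b=k\), Lemma 4.3 and (6) give
\[
(1+4^{-L})f(\hat S)\ge(1-4^{-L})f(S^*)-2\zeta.
\]
This implies (7), because \(2\cdot4^{-L}\le1-\alpha\).

Now let \(b\le k/2\), and put \(\beta=b/k\). Consider a phase of step 2 with current set \(S\). Write
\[
\Delta=f(S^*)-f(S),\qquad \mu=\max_{a\notin S}f_S(\{a\}),\qquad \Gamma(B)=b\mu-f_S(B),
\]
and put \(\hat\Gamma(B)=b\hat\mu-\mathsf X\hat f_S(B)\). Since \(\sum_{a\in B}f_S(\{a\})\le b\mu\), Lemma 4.3 and (6) give
\[
|\hat\Gamma(B)-\Gamma(B)|\le\tfrac14\Gamma(B)+2\zeta. \tag{8}
\]

Suppose the block is added. Then \(\hat\Gamma(\hat B)\le\frac\beta8b\hat\mu\), so (8) gives \(\frac34\Gamma(\hat B)\le\frac\beta8b\mu+3\zeta\). Using \(\mu\ge\Delta/k\) from B.1,
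\[
f_S(\hat B)\ge(1-\beta/6)\,b\mu-4\zeta\ge(1-\beta/6)\beta\Delta-4\zeta.
\]
For \(x=(1-\beta/6)\beta\), we have
\[
-\log(1-x)\ge x+\frac{x^2}2\ge\beta-\frac{\beta^2}6+\frac{25\beta^2}{72}\ge\beta\Big(1+\frac\beta{10}\Big).
\]

Suppose instead that a single arm is added. Then every block has \(\hat\Gamma(B)>\frac\beta8b\hat\mu\), so (8) gives \(\Gamma(B)\ge\frac\beta{10}b\mu-3\zeta\). By B.1, some block has \(f_S(B)\ge\beta\Delta\). Therefore \(b\mu\ge(1+\beta/10)\beta\Delta-3\zeta\). By (6),
\[
f_S(\{\hat a\})\ge(1+\beta/10)\Delta/k-5\zeta.
\]

In either case, a phase of step 2 that adds \(s\) arms leaves a gap of at most
\[
\exp\big(-(1+\beta/10)s/k\big)\,\Delta+5\zeta.
\]
A phase of step 3 leaves a gap of at most \(e^{-1/k}\Delta+5\zeta\). Step 2 adds more than \(k-b\ge k/2\) arms. Hence
\[
f(S^*)-f(\hat S)\le e^{-1-\beta/20}f(S^*)+5k\zeta.
\]
Since \(1-e^{-1-\beta/20}\ge1-1/e+\beta/60\ge\alpha\), this proves (7).

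**Case 2: the clean event fails.** This has probability at most \(1/T\), and the regret is always at most \(T\).

**Putting it all together.** Exploration lasts at most \(Nm\) rounds. Thus
\[
\mathbb E[R_{\alpha,T}]\le Nm+5k\zeta T+1\le n^{Cd}\,T^{2/3}\log(2T)^{1/2}. \tag{9}
\]
Since \(d\le CD\), the theorem follows. \(\square\)

### A.3 THE HARD INSTANCES

Fix \(r\ge j\ge1\). Let \(0<p_1<\dots<p_r<1\) and \(\omega_1,\dots,\omega_r>0\) be the nodes and weights of the Gauss rule for the measure \(jp^{j-1}dp\) on \([0,1]\). For integers \(y\ge0\), define
\[
u(y)=\begin{cases}1,&y<j,\\[2pt] \displaystyle\binom yj\sum_{i=1}^r\omega_i(1-p_i)^{y-j},&y\ge j.\end{cases}
\]

**Lemma A.2.** The smallest node satisfies \(p_1\ge p_0:=j^2/(32r^2)\).

*Proof.* Put \(F(p)=\prod_i(p_i-p)\) and \(\Lambda=r(r+j)\le2r^2\). On \([0,p_1)\), let
\[
v=-F'/F=\sum_i\frac1{p_i-p}.
\]
This function has positive derivative and tends to infinity at \(p_1\). The differential equation in B.2 becomes
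\[
p(1-p)(v^2-v')-(j-(j+1)p)\,v+\Lambda=0.
\]
In particular \(v(0)=\Lambda/j\), so \(v(p)=4\Lambda/j\) at some \(p\in(0,p_1)\).

If \(p>1/4\), we are done. Otherwise \(j-(j+1)p\ge j/2\), and the equation gives
\[
2\Lambda\le pv^2+\Lambda=\frac{16p\Lambda^2}{j^2}+\Lambda.
\]
Hence \(p\ge j^2/(16\Lambda)\ge p_0\). \(\square\)

**Lemma A.3.** The sequence \(u\) has the following properties.

1. It equals one for \(y\le j+2r-1\), and it is non-increasing.
2. \(\sum_{y\ge0}u(y)\le128r^2/j\).
3. If \(j=1\) and \(y\ge4r\), then \(1-u(y)\ge\exp(-9r^2/y)\).

*Proof.* **Part 1.** The Gauss rule is exact up to degree \(2r-1\). So the beta integral (4) gives \(u(y)=1\) for \(y\le j+2r-1\). For \(y\ge j\),
\[
u(y)-u(y+1)=\frac1{y+1}\binom{y+1}j\sum_{i=1}^r\omega_i(1-p_i)^{y-j}\big((y+1)p_i-j\big).
\]
As a function of real \(y\), the last sum has at most \(2r-1\) zeros, by B.2. It vanishes at the \(2r-1\) points \(j,\dots,j+2r-2\), and it is positive for large \(y\). It is therefore positive for all \(y>j+2r-2\).

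**Part 2.** Let \(y_0=\lfloor2j/p_0\rfloor\ge j\). For \(y\ge y_0\), passing from \(y\) to \(y+1\) multiplies the \(i\)-th term of \(u\) by
\[
\frac{1-p_i}{1-j/(y+1)}\le\frac{1-p_0}{1-p_0/2}\le1-\frac{p_0}2.
\]
Since \(u\le1\), the sum is at most \(y_0+2/p_0\le4j/p_0=128r^2/j\).

**Part 3.** Let \(q(p)=(1-p)^{y-1}\). Let \(Q\) be the polynomial of degree at most \(2r-1\) that matches \(q\) and \(q'\) at the nodes. Since \(q^{(2r)}\ge0\) on \([0,1]\), the Hermite remainder formula gives \(q\ge Q\) there. Exactness of the Gauss rule for \(Q\) yields
\[
1-u(y)=y\int_0^1(q-Q)\,dp.
\]
The shifted Legendre polynomial \(\mathsf P_{2r}\) is bounded by one in absolute value and is orthogonal to \(Q\). Using the integral in B.2,
\[
1-u(y)\ge y\,\Big|\int_0^1q\,\mathsf P_{2r}\,dp\Big|=\prod_{i=1}^{2r}\frac{y-i}{y+i}.
\]
For \(0\le x\le1/2\) we have \((1-x)/(1+x)\ge e^{-3x}\). The product is therefore at least \(\exp(-3r(2r+1)/y)\ge\exp(-9r^2/y)\). \(\square\)

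*Proof of Lemma 4.4.* We first build a population on \(O\). Call one minus the expected reward the *deficit*.

A user of type \((s,p)\), where \(0<p\le1\), gives each arm of \(O\) weight \(1/s\) independently with probability \(p\), and weight zero otherwise. Its deficit on \(y\) arms is
\[
h_{s,p}(y)=\mathbb E\big(1-\mathrm{Bin}(y,p)/s\big)_+ .
\]
This formula makes sense for all integers \(y\ge0\), and it tends to zero exponentially fast. Let \(\nabla\) denote the forward difference. Conditioning on one further trial gives \(\nabla h_{s,p}(y)=-\frac ps\mathbb P(\mathrm{Bin}(y,p)\le s-1)\), and then
\[
\nabla^2h_{s,p}(y)=\frac{p^2}s\,\mathbb P\big(\mathrm{Bin}(y,p)=s-1\big). \tag{10}
\]
Any exponentially decaying sequence \(h\) satisfies
\[
h(y)=\sum_{z\ge y}(z-y+1)\nabla^2h(z). \tag{11}
\]

Put \(q_i=1-\rho(1-p_i)\). The definition of \(u\) gives, for all \(y\ge0\),
\[
\rho^yu(y)=\sum_{s=0}^{j-1}\rho^s\,\mathbb P(\mathrm{Bin}(y,1)=s)+\sum_{i=1}^r\omega_i\Big(\frac\rho{q_i}\Big)^j\,\mathbb P(\mathrm{Bin}(y,q_i)=j).
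\]
By (10) and (11), the function
\[
H(y)=\frac1{k^2}\sum_{z\ge y}(z-y+1)\rho^zu(z)
\]
is a nonnegative combination of deficits \(h_{s,p}\) with \(s\le j+1\). Its coefficients sum to \(H(0)\).

We complete the population with two kinds of coverage user. One gives weight one to a single uniformly random arm of \(O\), and has deficit \(1-y/k\). The other ignores \(O\), and has deficit one. Define
\[
\delta(z)=\frac{\rho^z(1-u(z))}{k^2}\ge0,\qquad a_1=k\sum_{z\ge0}\delta(z),\qquad a_0=\sum_{z\ge0}(z+1-k)\,\delta(z).
\]
Clearly \(a_1\ge0\). Since \(1-u\) is non-decreasing,
\[
a_0\ge\frac{1-u(k-1)}{k^2}\sum_{z\ge0}(z+1-k)\rho^z=0.
\]

Set
\[
\phi(y)=H(y)+a_1(1-y/k)+a_0=H(y)+\sum_{z\ge0}(z+1-y)\,\delta(z).
\]
The second difference of \(\rho^y\) is \(\rho^y/k^2\). Applying (11) to \(\rho^y\) and subtracting gives
\[
\rho^y-\phi(y)=\sum_{z=0}^{y-2}(y-1-z)\,\delta(z). \tag{12}
\]
In particular \(\phi(0)=1\), so the weights of our users sum to one.

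Now let each user also give each arm outside \(O\) weight one with probability \(1/k\), independently of everything else, and weight zero otherwise. This multiplies the deficit by \(\rho^{|S\setminus O|}\). The resulting mixture is \(f_O\).

Part (a) follows from (12) and Lemma A.3(1).

For (b), the function \(H\) is non-increasing. So both \(\phi(k)=H(k)+a_0\) and \(H(0)\) are at most
\[
H(0)+a_0=1-a_1=\frac1k\sum_{z\ge0}\rho^zu(z)\le\frac{128r^2}{jk}.
\]

For (c), let \(\lceil k/2\rceil\le z\le k-2\). Then \(\rho^z\ge1/e\), and Lemma A.3(3) gives \(1-u(z)\ge\exp(-18r^2/k)\). There are at least \(k/4\) such integers, and their factors \(k-1-z\) sum to at least \(k^2/32\). Since \(32e<90\), equation (12) at \(y=k\) proves (c). \(\square\)

### A.4 THEOREM 4.2 PROOF

**Lemma A.4.** In Lemma 4.4, suppose \(r\ge3\), \(n\ge k^3\) and \(T\le n^{r/3}\). Put \(G=\rho^k-\phi(k)\). For every learner there is a set \(O\) such that, with Bernoulli rewards of mean \(f_O\) and for every \(\alpha\le1\),
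\[
\mathbb E[R_{\alpha,T}]\ge\big((1-1/n)G-(1-\alpha)\big)T .
\]

*Proof.* Draw \(O\) uniformly among the sets of size \(k\). Run the learner on \(f_0\) and on \(f_O\) with the same internal randomness. In each round, generate the two rewards by comparing one uniform random variable with the two means. By Lemma 4.4(a), the runs coincide until a set with \(|S\cap O|>2r\) is played.

The run on \(f_0\) is independent of \(O\). For a fixed feasible set \(S\),
\[
\mathbb P(|S\cap O|\ge2r)\le\binom k{2r}\Big(\frac kn\Big)^{2r}\le\Big(\frac{k^2}n\Big)^{2r}\le n^{-2r/3}.
\]
So with probability at least \(1-Tn^{-2r/3}\ge1-1/n\), every set played in the run on \(f_O\) has value at most \(1-\rho^k\).

The optimum is at least \(f_O(O)=1-\rho^k+G\), and no round has negative regret against the optimum. Hence \(\mathbb E[R_{1,T}]\ge(1-1/n)GT\) for some \(O\). Passing to \(\alpha\)-regret subtracts at most \((1-\alpha)T\). The same coupling works for exact observations. \(\square\)

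We now choose \(j\) and \(r\).

**Case 1: \(\lambda\le6\ell\).** Put
\[
x=\frac{\eta k}{512}\ge9,\qquad j=\min\{\ell-1,\lfloor x\rfloor\},\qquad r=\lfloor\sqrt{xj}\rfloor .
\]
Then \(r\ge\max\{j,3\}\). Also \(j\ge\frac12\min\{\ell,x\}\), which gives \(r\ge cD\).

Lemma 4.4(b) gives \(\phi(k)\le\eta/4\). Since \(\rho^k\ge1/e-1/k\) and \(1-\alpha=1/e-\eta\),
\[
(1-1/n)G-(1-\alpha)\ge\frac{3\eta}4-\frac1k-\frac1n\ge\frac\eta2 .
\]

**Case 2: \(\lambda>6\ell\).** Then \(\lambda>12\). Put
\[
j=1,\qquad r=\big\lfloor\min\{k/8,\ \sqrt{k\lambda}/6\}\big\rfloor .
\]
We have \(r\ge3\) because \(k\ge5000\). We have \(r\ge cD\) because \(D\le\min\{k,\sqrt{2k\lambda}\}\). By Lemma 4.4(c),
\[
G\ge\frac{e^{-\lambda/2}}{90}\ge4e^{-\lambda}=4(1-\alpha).
\]
Hence \((1-1/n)G-(1-\alpha)\ge1-\alpha\).

In both cases \(j+1\le\ell\), so the users have the form (1). Lemma A.4 completes the proof. \(\square\)

### A.5 PROOFS OF THE COROLLARIES

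*Proof of Corollary 4.5.* For the lower bound, take \(j=1\) and \(r=\lceil3\tau\rceil\le4\tau\le k/8\). Lemmas 4.4(c) and A.4 give
\[
\mathbb E[R_{1,T}]\ge\frac T{180}\exp(-288\tau^2/k).
\]
The prefactor is absorbed in the exponent because \(\tau^2/k\ge1\).

For the upper bound, run ETCX with \(b=k\) and \(L=\lfloor c_1\tau^2/k\rfloor\), where \(c_1\) is a small absolute constant. If the constant \(C\) in the statement is large enough, then \(L\ge\ell\). The proof of (9) applies with \(\alpha=1-2\cdot4^{-L}\) and \(d\le42\sqrt{c_1}\,\tau\). For small \(c_1\), the power of \(n\) in (9) is at most \(T^{1/12}\). Therefore
\[
\mathbb E[R_{1,T}]\le2\cdot4^{-L}T+T^{3/4}\log(2T)^{1/2}.
\]
We have \(\log T\ge\tau\ge\tau^2/k\), and \(\tau^2/k\) is at least a large constant. So the right side is at most \(T\exp(-c\tau^2/k)\). \(\square\)

*Proof of Corollary 4.6.* Use Case 1 of A.4 with \(\ell=2\). Then \(r\ge ck^{1/4}\), and the regret is at least \(\eta T/2\). By Lemma 4.4(b), the users that are not coverage users have total weight at most \(\eta/4\). \(\square\)

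## B BASIC FACTS

### B.1 SUBMODULAR FUNCTIONS

Let \(f\) be monotone and submodular, and let \(|S|\le k-b\). Then some set \(B\subseteq\Omega\setminus S\) of size \(b\) satisfies
\[
f_S(B)\ge\frac bk\big(f(S^*)-f(S)\big).
\]
To see this, add the arms of \(S^*\) to \(S\) in uniformly random order. The expected increments are non-increasing, and their sum is at least \(f(S^*)-f(S)\). So some choice of the first \(b\) arms has the stated gain. Replace any of them that lie in \(S\) by other arms outside \(S\), which cannot reduce the gain. The case \(b=1\) gives \(\mu\ge\Delta/k\).

### B.2 POLYNOMIALS

The first four facts are classical; see Szegő [1975].

1. **Gauss rule.** Let \(F\) be the orthogonal polynomial of degree \(r\) for the measure \(jp^{j-1}dp\) on \([0,1]\). Its zeros \(p_1,\dots,p_r\) are simple and lie in \((0,1)\). There are positive weights \(\omega_i\) such that \(\sum_i\omega_iQ(p_i)=\int_0^1Q(p)\,jp^{j-1}dp\) whenever \(\deg Q\le2r-1\).

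2. **Jacobi equation.** This polynomial satisfies
\[
p(1-p)F''+(j-(j+1)p)F'+r(r+j)F=0 .
\]

3. **Hermite remainder.** Let \(q\) be smooth, and let \(Q\) of degree at most \(2r-1\) match \(q\) and \(q'\) at \(p_1,\dots,p_r\). For each \(p\in[0,1]\) there is \(\xi\in[0,1]\) with
\[
q(p)-Q(p)=\frac{q^{(2r)}(\xi)}{(2r)!}\prod_i(p-p_i)^2 .
\]

4. **Legendre polynomials.** The polynomial \(\mathsf P_s(p)=\frac1{s!}\frac{d^s}{dp^s}\big(p^s(1-p)^s\big)\) is orthogonal on \([0,1]\) to all polynomials of lower degree, and \(|\mathsf P_s|\le1\) there. For integers \(N\ge s\), integration by parts gives
\[
\int_0^1(1-p)^N\,\mathsf P_s(p)\,dp=\frac{(N!)^2}{(N-s)!\,(N+s+1)!}.
\]

5. **Exponential polynomials.** Let \(\theta_1,\dots,\theta_r\) be distinct real numbers. A nonzero function \(\sum_{i=1}^r(A_i+B_iy)e^{\theta_iy}\) has at most \(2r-1\) real zeros. This follows by induction from Rolle's theorem, after dividing by \(e^{\theta_ry}\) and differentiating twice.
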